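\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The magnetic Wolf--Keller theorem]{A short proof of the Wolf--Keller theorem for the planar magnetic Dirichlet Laplacian with constant magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Baur's theorem on disconnected minimizers of the eigenvalues of the magnetic Dirichlet Laplacian. We fix the energy and minimize the area, which turns the theorem into the equality case of one subadditivity inequality. The proof uses only the variational principle and translation invariance. In particular, it does not assume that minimizers of the lower eigenvalues exist.
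\end{abstract}

\maketitle

\section{Introduction}

Fix a field strength $B\geq 0$ and put $A(x)=\frac B2(-x_2,x_1)$. On a bounded, open set $\Omega\subset\mathbb{R}^2$, the quadratic form
\begin{align}
q[u]=\int_\Omega |(-i\nabla+A)u|^2\,\mathrm{d}x,\qquad u\in H_0^1(\Omega),
\end{align}
defines the magnetic Dirichlet Laplacian $H_B^\Omega$. This operator has compact resolvent, and we write $\lambda_1(\Omega,B)\leq\lambda_2(\Omega,B)\leq\dots$ for its eigenvalues, repeated according to multiplicity. Our subject is the shape optimization problem
\begin{align}\label{eq:problem}
\lambda_n^*(B)=\inf\{\lambda_n(\Omega,B)\,:\,\Omega\text{ bounded and open},\ |\Omega|=1\}.
\end{align}
For $n=1$, it is solved by the magnetic Faber--Krahn inequality.

\begin{theorem}[Erd\H{o}s \cite{Erdos}]\label{thm:erdos}
Among bounded planar domains of a given area, the disk minimizes $\lambda_1(\cdot,B)$.
\end{theorem}

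For $n\geq2$, computations led Baur \cite{Baur} to conjecture that the disk is optimal once $B\geq 2\pi n$. We do not address this conjecture; see \cite{LM} for results in the strong field limit. We are concerned with the main theorem proved in \cite{Baur}, Theorem 2.7 there, which describes the disconnected minimizers of \eqref{eq:problem}.

For $B=0$, Wolf and Keller \cite{WK} showed that such a minimizer consists of rescaled minimizers of $\lambda_i$ and $\lambda_{n-i}$ for some $i$, and that $\lambda_n^*(0)=\lambda_i^*(0)+\lambda_{n-i}^*(0)$. Colbois and El Soufi \cite{CE} proved that $k\mapsto\lambda_k^*(0)$ is subadditive and extended the result to almost minimizers. These arguments depend on the homogeneity of the eigenvalues under dilations. Antunes, Freitas and Kennedy \cite[Theorem 4]{AFK} treated the Robin Laplacian, where homogeneity fails and a min-max problem appears. Baur's theorem is of the same type.

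The proof in \cite{Baur}, like that in \cite{AFK}, argues by improving a supposed minimizer. It does so three times: once to exclude a part that carries no eigenvalue, and once for the optimality of each part. To move area from one part to the other in this way, one needs an eigenvalue to decrease \emph{strictly} when a part is expanded, and to change little when it is shrunk. These facts are not proved in \cite{Baur}. They do not follow from scaling, which changes the field strength, and a dilate of a set need not contain that set. In addition, \cite{Baur} assumes that \eqref{eq:problem} has a minimizer for every index and every field strength.

We work instead with the least area $a_k$ needed to hold $k$ eigenvalues up to a fixed energy. This quantity is subadditive for a trivial reason, and one chain of inequalities, \eqref{eq:chain} below, replaces all three improvement arguments. The minimizer is never deformed, and no continuity in the area or in $B$ is needed. For $B=0$, the subadditivity is that of \cite[Theorem 2.1]{CE}. The one strict inequality we need comes from placing infinitely many translates of a set inside a slightly larger set. This device is borrowed from Amrein and Berthier \cite{AB}, who used it to study the supports of a function and its Fourier transform. A related use of finite multiplicity occurs in the proof of the nodal domain theorem in \cite[Chapter VI, \S6]{CH}.

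Section \ref{sec:prel} introduces the numbers $a_k$ and relates them to \eqref{eq:problem}. Section \ref{sec:results} contains the theorem and, as an application, the connectedness of minimizers of $\lambda_2$ for $B>4\pi$. As in \cite{Baur}, the operator is considered on bounded sets. The appendix shows that unbounded sets of finite measure may also be admitted.

\section{Preliminary propositions}\label{sec:prel}

From now on $B$ is fixed, we write $\lambda_k(U)=\lambda_k(U,B)$, and the sets $U,U',W$ are non-empty, bounded and open. Functions in $H_0^1(U)$ are extended by zero. We first record three standard facts.

\smallskip
\emph{Scaling.} The substitution $x\mapsto t^{1/2}x$ gives $\lambda_k(t^{1/2}U,B)=\lambda_k(U,tB)/t$. Hence
\begin{align}\label{eq:scaling}
m_k(t):=\inf_{|U|=t}\lambda_k(U)=\frac{\lambda_k^*(tB)}{t},\qquad t>0,
\end{align}
and $U$ attains $m_k(t)$ exactly when $t^{-1/2}U$ attains $\lambda_k^*(tB)$. We use this only to convert notation.

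\smallskip
\emph{Translations.} Since $A$ is linear, the map $(T_hu)(x)=e^{-iA(h)\cdot x}u(x-h)$ commutes with $-i\nabla+A$. It sends $H_0^1(U)$ onto $H_0^1(U+h)$ and preserves $q$ and the $L^2$-norm. In particular, translating a set does not change its eigenvalues.

\smallskip
\emph{Disjoint unions.} On a union of two disjoint open sets, the operator is a direct sum, so the two lists of eigenvalues are merged. Writing $U\sqcup U'$ for a union of disjoint translates of $U$ and $U'$, we obtain
\begin{align}\label{eq:union}
\lambda_{j+k}(U\sqcup U')\leq\max\{\lambda_j(U),\lambda_k(U')\}.
\end{align}

\begin{definition}
Given an energy $\lambda>0$, put $a_0=0$ and
\begin{align}
a_k=\inf\{|U|\,:\,\lambda_k(U)\leq\lambda\}\in[0,\infty],\qquad k\geq1.
\end{align}
\end{definition}

By \eqref{eq:union}, we have $a_{j+k}\leq a_j+a_k$ for all $j,k\geq0$. The next proposition says that minimizing the area and minimizing the eigenvalue are inverse problems.

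\begin{proposition}\label{prop:inverse}
Let $k\geq1$ and $t>0$. Then $m_k(t)<\lambda$ if and only if $a_k<t$.
\end{proposition}

\begin{proof}
Let $|U|=t$ and $\lambda_k(U)<\lambda$. By the variational principle, $q[u]\leq\lambda\|u\|^2$ on some $k$-dimensional subspace of $C_0^\infty(U)$. Its elements are supported in one compact subset of $U$. Removing from $U$ a small closed disk that misses this subset shows that $a_k<t$.

Conversely, let $|U|<t$ and $\lambda_k(U)\leq\lambda$, and let $V$ be the span of the first $k$ eigenfunctions of $U$. Translation is continuous in $L^1$, so there are distinct vectors $h_j=(s_j,0)\to0$ with
\begin{align*}
\sum_{j=1}^\infty|(U+h_j)\setminus U|<t-|U|.
\end{align*}
Let $W$ be the union of all the sets $U+h_j$ and a distant disk, whose size is chosen so that $|W|=t$. It suffices to show that $\lambda_k(W)<\lambda$.

Suppose that $\lambda_k(W)\geq\lambda$. Since $\dim V=k$, there is for each $j$ a non-zero $v_j\in V$ such that $u_j=T_{h_j}v_j\in H_0^1(W)$ is orthogonal to the first $k-1$ eigenfunctions of $W$. As $q[u_j]\leq\lambda\|u_j\|^2$, expansion in eigenfunctions shows that $u_j$ lies in the finite-dimensional space $E=\ker(H_B^W-\lambda)$.

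For $f\neq0$ of compact support, let $r(f)=\max\{x_1:x\in\operatorname{supp}f\}$. Functions with distinct values of $r$ are linearly independent, because the one reaching farthest to the right cannot be cancelled by the others. Thus $r$ takes only finitely many values on $E\setminus\{0\}$ and on $V\setminus\{0\}$. But $r(u_j)-r(v_j)=s_j$ takes infinitely many values, a contradiction.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Disconnected minimizers}

Parts (1) and (2) below form Theorem 2.7 of \cite{Baur}, and part (3) contains the converse that appears in its proof. No minimizer other than $\Omega$ is assumed to exist.

\begin{theorem}[Baur]\label{thm:main}
Let $\Omega=\Omega_1\cup\Omega_2$ attain $\lambda_n^*(B)$, where $\Omega_1$ and $\Omega_2$ are disjoint, non-empty and open.
\begin{enumerate}
\item We have
\begin{align}\label{eq:wk}
\lambda_n^*(B)=\min_{\substack{1\leq i\leq\lfloor n/2\rfloor,\\ t\in(0,1)}}\max\left\{\frac{\lambda_i^*(tB)}{t},\frac{\lambda_{n-i}^*((1-t)B)}{1-t}\right\}.
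\end{align}
\item Let $(i,t)$ attain this minimum, and let $G_1$ and $G_2$ be any sets of unit area attaining $\lambda_i^*(tB)$ and $\lambda_{n-i}^*((1-t)B)$, respectively. Then $t^{1/2}G_1\sqcup(1-t)^{1/2}G_2$ attains $\lambda_n^*(B)$.
\item Up to relabeling, $\Omega_1=t^{1/2}G_1$ and $\Omega_2=(1-t)^{1/2}G_2$ for some $i,t,G_1,G_2$ as in \textup{(2)}, and $\lambda_i(\Omega_1)=\lambda_{n-i}(\Omega_2)=\lambda_n^*(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=\lambda_n^*(B)=m_n(1)$, so that $a_n\geq1$ by Proposition \ref{prop:inverse}. Of the first $n$ eigenvalues of $\Omega$, let $i$ come from $\Omega_1$ and $n-i$ from $\Omega_2$. Ties are broken arbitrarily, and we label the parts so that $0\leq i\leq n-i$. Then
\begin{align}\label{eq:chain}
1\leq a_n\leq a_i+a_{n-i}\leq|\Omega_1|+|\Omega_2|=1.
\end{align}
Hence $t:=|\Omega_1|=a_i$ and $1-t=|\Omega_2|=a_{n-i}$. Since $a_0=0$, this forces $i\geq1$, and Proposition \ref{prop:inverse} gives
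\begin{align}\label{eq:parts}
\lambda\leq m_i(t)\leq\lambda_i(\Omega_1)\leq\lambda,\qquad
\lambda\leq m_{n-i}(1-t)\leq\lambda_{n-i}(\Omega_2)\leq\lambda.
\end{align}
On the other hand, for any $1\leq j<n$ and any sets $U,U'$ of areas $s$ and $1-s$, we have by \eqref{eq:union}
\begin{align}\label{eq:competitor}
\lambda\leq\lambda_n(U\sqcup U')\leq\max\{\lambda_j(U),\lambda_{n-j}(U')\}.
\end{align}
Taking infima yields $\lambda\leq\max\{m_j(s),m_{n-j}(1-s)\}$, with equality at $(j,s)=(i,t)$ by \eqref{eq:parts}. In view of \eqref{eq:scaling}, this is (1), and \eqref{eq:parts} is (3). For the two rescaled sets in (2), the right-hand side of \eqref{eq:competitor} equals $\lambda$, which proves (2).
\end{proof}

The proof also shows that the Wolf--Keller identity keeps its additive form $a_n=a_i+a_{n-i}$ in a magnetic field. For $B=0$ we have $a_k=\lambda_k^*(0)/\lambda$, and this is the formula of \cite{WK}.

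\subsection{Minimizers of $\lambda_2$}

In \cite[Corollary 2.8]{Baur}, the theorem is applied to $n=2$ by means of an inequality between eigenvalues of disks, which is stated there without proof. We include this application, with a proof of the inequality.

We use the known spectrum of a disk \cite[Section 2.1]{BW}. For $B>0$, the eigenvalues of a disk of area $t$, counted with multiplicity, are the solutions $\mu$ of the equations
\begin{align}\label{eq:disk}
M\left(\frac12\left(l+|l|+1-\frac{\mu}{B}\right),|l|+1,\frac{tB}{2\pi}\right)=0,\qquad l\in\mathbb{Z}.
\end{align}
Here $M(a,b,z)=\sum_{j\geq0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!}$ is Kummer's function and $(a)_j=a(a+1)\cdots(a+j-1)$.

\begin{corollary}
If $\lambda_2^*(B)$ is attained by a disconnected set, then $B\leq4\pi$, and the set has two components, each of which minimizes $\lambda_1$ among sets of area $1/2$.
\end{corollary}

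\begin{proof}
Let $\Omega_1$ be any component and $\Omega_2$ the rest. By \eqref{eq:chain} and \eqref{eq:parts}, we have $|\Omega_1|=a_1=1/2$ and $\lambda_1(\Omega_1)=m_1(1/2)=\lambda_2^*(B)$. This proves the assertion on the components. By Theorem \ref{thm:erdos}, $\lambda_2^*(B)$ is the lowest eigenvalue of the disk of area $1/2$.

Suppose that $w=B/(4\pi)>1$, and write $\lambda_2^*(B)=(1+2\nu)B$. Since $M(0,1,w)=1$ and $M(-1,1,w)=1-w<0$, this disk has an eigenvalue below $3B$, so $\nu<1$. Since $M(a,b,w)\geq1$ for $a\geq0$ and $b\geq1$, equation \eqref{eq:disk} then forces $\nu>0$ and $M(-\nu,b,w)=0$ for some integer $b\geq1$. Now $(-\nu)_j<0$ for all $j\geq1$, and for $b'\in\{1,2\}$
\begin{align*}
\frac{2^j}{(b')_j}\geq\frac{2^j}{(j+1)!}\geq\frac1{j!}\geq\frac1{(b)_j},
\end{align*}
where the middle inequality is strict for $j\geq2$. Comparing the series term by term gives $M(-\nu,b',2w)<0$, whereas $M(0,b',2w)=1$. So for $t=1$, equation \eqref{eq:disk} has a solution $\mu<\lambda_2^*(B)$ both for $l=0$ and for $l=-1$. The disk of unit area thus has two eigenvalues below $\lambda_2^*(B)$, which is impossible.
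\end{proof}

\appendix

\section{Unbounded sets}

The closure of $q$ on $C_0^\infty(U)$ defines an operator with compact resolvent on every open set $U$ of finite measure, see e.g.\ \cite{BW}. We check that admitting such sets changes neither $m_k(t)$ nor $a_k$. The proof of Theorem \ref{thm:main} then applies to unbounded minimizers as well, with (2) referring to any disjoint placement of the two sets.

If $\lambda_k(U)<\lambda$, the trial functions in the first paragraph of the proof of Proposition \ref{prop:inverse} are supported in a bounded open set $U'\subset U$ with $|U'|<|U|$ and $\lambda_k(U')\leq\lambda$. Adding a disk restores the area. As $\lambda>\lambda_k(U)$ is arbitrary, $m_k(t)$ is unchanged.

Now let $\lambda_k(U)\leq\lambda$ and $t>|U|$. Join the countably many components of $U$ by thin tubes to a small disk centered at a density point of $\mathbb{R}^2\setminus U$. This gives a connected open set $W\supset U$ with $|U|<|W|<t$. If $\lambda_k(W)\geq\lambda$, the orthogonality argument of Proposition \ref{prop:inverse}, with no translation, produces an eigenfunction of $W$ that vanishes almost everywhere on $W\setminus U$. This is impossible, because solutions of elliptic equations with real-analytic coefficients are real-analytic. Hence $\lambda_k(W)<\lambda$, and the previous paragraph provides a bounded set of area less than $t$ whose $k$-th eigenvalue is at most $\lambda$. So $a_k$ is unchanged.

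\end{document}
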